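# Tailoring Exactly: Divergence Risk Measures with a Prescribed Upper Probability, and the Cost of Estimating Them

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fröhlich and Williamson encode a desired tail sensitivity in an upper probability $\phi$, and construct an $f$-divergence risk measure whose upper probability agrees with $\phi$ up to constant factors. We remove these factors. An upper probability comes from an $f$-divergence ball if and only if $\phi$ is concave, and we give $f$ explicitly. Moreover, $\phi$ determines the risk premium of a divergence risk measure up to a factor of two, which is best possible. We then answer their question about estimation from samples. For every law invariant coherent risk measure, we express the minimax error in terms of $\phi$ alone, up to absolute constants, when the loss is bounded or lies in a Lorentz ball. For general tail classes we determine the error up to a logarithmic factor and show that $\phi$ alone no longer suffices.

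## 1 Introduction

Readers who prefer to begin with a non-technical account will find one in Appendix A.3.

A learner who distrusts the tails of the training distribution can replace the mean of a loss $X$ by its worst mean over a set of reweightings. A common choice is the *divergence risk measure*

$$R_f(X):=\sup_{Z\in\mathcal B_f}\mathbb E[XZ],\qquad \mathcal B_f:=\{Z\ge0:\ \mathbb E Z=1,\ \mathbb E f(Z)\le1\}.\tag{1}$$

Here $f$ is convex, and the radius of the ball has been absorbed into it. It is hard to read off from $f$ what attitude towards rare events is being expressed. That attitude is visible in the *fundamental function* $\phi(t)$, the largest probability that the ball gives to an event of nominal probability $t$.

Fröhlich & Williamson (2022) therefore proposed to choose $\phi$ first, from the quantiles of a reference distribution, and to derive $f$ afterwards. Their main construction (Proposition 6.2 there) produces an Orlicz norm with fundamental function $\phi$, from which they pass to an equivalent divergence risk measure. The last step preserves the function space but changes $\phi$. They close by conjecturing that greater tail sensitivity makes estimation harder, and they ask for convergence rates in terms of $\phi$.

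Our aim is to make this programme exact. We address three questions:

- Which functions $\phi$ are equal to the fundamental function of a divergence risk measure?
- How far does $\phi$ determine that risk measure?
- How accurately can a risk measure with fundamental function $\phi$ be estimated from $n$ observations?

### 1.1 Related Work

The link between divergence risk measures and Orlicz spaces is developed by Dommel & Pichler (2021). Kruse et al. (2019), Birrell et al. (2019) and Jin et al. (2024) study how to choose ambiguity sets for given tail behaviour. The passage from $f$ to worst-case probabilities is well understood (Shapiro, 2017; Birghila et al., 2021), also in the language of hypothesis testing (Balle et al., 2020; Mullhaupt & Peng, 2025). Wasserman & Kadane (1992) characterize all symmetric upper probabilities, which need not be concave. We know of no earlier characterization of those that come from a divergence ball.

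On the statistical side, the closest results concern bounded losses. For any law invariant coherent risk measure, Kania (2026) proves an upper bound of order $\phi(n^{-1/2})$ and a lower bound of order $\phi(1/n)$, and notes that they need not match. For convex risk measures that are finite on weak $\mathcal L^q$, Bartl & Tangpi (2020) prove the rate $n^{-1/(2q)}$, give an example with error at least of order $n^{-1/q}$, and leave the correct exponent open. For divergence risk measures, Duchi & Namkoong (2021) treat the Cressie–Read family. Li (2026) gives bounds for general $f$ that match for the commonly used divergences. The upper bound there contains a supremum over intermediate scales, as ours does, but the lower bound does not. Bartl & Eckstein (2024) estimate the conditional value at risk optimally under heavy tails.

### 1.2 Contributions

Theorem 3.2 realizes every concave upper probability exactly by an explicit divergence. Together with Proposition 3.3, it contains the construction of Fröhlich and Williamson. We show that exactness is impossible under their assumption $f(0)<\infty$, even for their exponential and Pareto examples. Theorem 3.8 gives uniqueness up to a sharp factor of two. Proposition 3.9 shows that agreement with a spectral risk measure cannot in general be extended from events to losses with three values.

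Theorem 4.5 gives matching minimax bounds for every law invariant coherent risk measure on every Lorentz ball. It closes the gap in the bounds of Kania, and it covers all divergences and radii with the same constants. Theorem 4.8 treats general tail classes. Corollary 5.2 identifies the exponent left open by Bartl and Tangpi as $1/\max(q,2)$.

### 1.3 Use in Machine Learning

Suppose that any subpopulation making up a fraction $t$ of the training data may make up as much as $\phi(t)$ at deployment. Section 3 converts this requirement into a single divergence constraint that allows exactly those proportions. Sections 4 and 5 state how much data the requirement costs, both for evaluating one predictor and for choosing among many.

### 1.4 Notation and Assumptions

We work on $[0,1]$ with Lebesgue measure $P$ and write $\chi_A$ for indicators. Monotonicity is meant in the weak sense, and $\asymp$ denotes equality up to constant factors. For $X\ge0$ let $S_X(x):=P(X>x)$ and $X^*(t):=\inf\{x\ge0:S_X(x)\le t\}$. Thus $S_X(x)>t$ if and only if $x<X^*(t)$.

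A *risk measure* is a map $R:\mathcal L^\infty\to\mathbb R$ that is positively homogeneous, subadditive, monotone, translation equivariant and law invariant. For unbounded $X\ge0$ we put $R(X):=\sup_mR(\min(X,m))$. The *fundamental function* of $R$ is $\phi(t):=R(\chi_{(0,t)})$.

A *distortion* is an increasing $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$ and $\psi(1)=1$. A concave distortion is continuous on $(0,1]$ and satisfies $\psi(t)\ge t$. Its spectral risk measure, or Lorentz norm, is
$$\Lambda_\psi(X):=\int_0^\infty\psi(S_X(x))\,dx,\qquad X\ge0.$$
By Kusuoka (2001) and Jouini et al. (2006), every risk measure has a set $\mathcal D$ of concave distortions such that

$$R(X)=\sup_{\psi\in\mathcal D}\Lambda_\psi(X)\qquad\text{for all }X\ge0.\tag{2}$$

The unbounded case follows from the bounded one by monotone convergence. In particular $\phi=\sup_{\psi\in\mathcal D}\psi$, so $\phi(t)/t$ is decreasing.

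## 2 Divergence Risk Measures and Fundamental Functions

**Definition 2.1.** A *divergence function* is a lower semicontinuous convex $f:[0,\infty)\to[0,\infty]$ with $f(1)=0$. It is *supercoercive* if $f(x)/x\to\infty$ as $x\to\infty$. We write $\phi_f$ for the fundamental function of $R_f$.

Fröhlich and Williamson also require supercoercivity and $f(0)<\infty$. We assume neither. For $0<t<1$ and $0\le q\le1$, put
$$d_f(q,t):=t f\Big(\frac qt\Big)+(1-t)f\Big(\frac{1-q}{1-t}\Big).$$
The following reduction is standard; see Shapiro (2017).

**Proposition 2.2.** *For $0<t<1$, the set $\{q\in[0,1]:d_f(q,t)\le1\}$ is a closed interval that contains $t$ and has right endpoint $\phi_f(t)$. The function $\phi_f$ is a concave distortion.*

*Proof.* The map $d_f(\cdot,t)$ is convex and lower semicontinuous, and it vanishes at $t$. A density $Z$ with mass $q$ on $(0,t)$ satisfies $\mathbb Ef(Z)\ge d_f(q,t)$ by Jensen's inequality. Equality holds if $Z$ is constant on $(0,t)$ and on $(t,1)$. This proves the first claim. Since $d_f$ is jointly convex, $\phi_f$ is concave on $(0,1)$. Concavity extends to the endpoints because $t\le\phi_f(t)\le1$ and $\phi_f(0)=0$. ∎

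The two extra requirements restrict $\phi_f$ further.

**Proposition 2.3.** *If $f$ is supercoercive, then $\phi_f(0+)=0$. If $f(0)<\infty$, then either $\phi_f$ is the identity or $\phi_f(t_0)=1$ for some $t_0<1$.*

*Proof.* If $c:=\phi_f(0+)>0$, then $tf(c/t)\le tf(\phi_f(t)/t)\le1$ for $t<c$, so $f$ is not supercoercive. If $\phi_f$ is not the identity, then $f$ is finite at some $x>1$, and convexity gives $f(1/t)\to0$ as $t\uparrow1$. If also $f(0)<\infty$, then $d_f(1,t)=tf(1/t)+(1-t)f(0)\to0$. ∎

The exponential and Pareto references of Fröhlich and Williamson give $\phi(t)=t(1-\log t)$ and $\phi(t)=t^{1-1/p}$ with $1<p<\infty$. Both are strictly increasing and differ from the identity. No divergence function in their class realizes either one, whatever the radius.

## 3 Exact Tail-Specific Divergence Risk Measures

### 3.1 The Construction

An upper probability bounds the probability of an event from above and, through the complement, from below. We keep both bounds.

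**Definition 3.1.** For a concave distortion $\phi$, let $K$ be the closure of
$$\{(t,q):\ 0<t<1,\ \ 1-\phi(1-t)\le q\le\phi(t)\}.$$
Let $\gamma(v):=\inf\{\lambda>0:v\in\lambda K\}\in[0,\infty]$ be its gauge, and set
$$f_\phi(x):=\gamma(1,x)-1,\qquad x\ge0.$$

These ingredients have appeared elsewhere. The set $K$ is a Neyman–Pearson region. For continuous $\phi$, the function $1/(1+f_\phi)$ is the zonoid depth of the law of $\phi'$ (Koshevoy & Mosler, 1997). Its right half is the buffered probability of exceedance, whose reciprocal is known to be convex (Mafusalov & Uryasev, 2018). Our observation is that the symmetry of $K$ makes this function solve the inverse problem.

**Theorem 3.2.** *A function $\phi$ is the fundamental function of a divergence risk measure if and only if it is a concave distortion. In that case $f_\phi$ is a divergence function, and for every event $A$,*
$$\sup_{Z\in\mathcal B_{f_\phi}}\mathbb E[Z\chi_A]=\phi(P(A)).$$

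*Proof.* Necessity is Proposition 2.2. Let $\phi$ be a concave distortion. The set $K$ is a compact convex subset of $[0,1]^2$ that contains the diagonal. It is invariant under $v\mapsto\mathbf 1-v$, where $\mathbf 1:=(1,1)$. Its section above $t\in(0,1)$ is $[1-\phi(1-t),\phi(t)]$.

Hence $\gamma$ is sublinear and lower semicontinuous, $\{\gamma\le1\}=K$, $\gamma(t,q)\ge\max(t,q)$ and $\gamma(\mathbf 1)=1$. It follows that $f_\phi$ is a divergence function. For $v=(t,q)$ with $0<t<1$ and $0\le q\le1$, homogeneity gives
$$d_{f_\phi}(q,t)=\gamma(v)+\gamma(\mathbf 1-v)-1.$$
If $v\in K$, then $\mathbf 1-v\in K$ and both gauges are at most $1$. If $v\notin K$, then $\mathbf 1-v\notin K$ and both exceed $1$. Thus $d_{f_\phi}(q,t)\le1$ if and only if $v\in K$. Proposition 2.2 and law invariance finish the proof. ∎

Next we compute $f_\phi$ and compare it with the Orlicz norm of the earlier construction.

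**Proposition 3.3.** *Let $\phi$ be a concave distortion.*

**P1.** *We have $f_\phi(x)=1/\theta(x)-1$, where, with $\sup\emptyset=0$,*
$$\theta(x):=\begin{cases}\sup\{t\in(0,1):\phi(t)\ge xt\},&x\ge1,\\ \sup\{t\in(0,1):1-\phi(1-t)\le xt\},&0\le x\le1.\end{cases}$$

**P2.** *The function $f_\phi$ is supercoercive if and only if $\phi(0+)=0$. It is finite on $[1,\infty)$ if and only if $\phi(t)/t$ is unbounded. It is finite at $0$ if and only if $\phi(t_0)=1$ for some $t_0<1$.*

**P3.** *Let $\Phi(x):=x$ on $[0,1]$ and $\Phi(x):=1+f_\phi(x)$ on $[1,\infty)$. Then $\Phi$ is a Young function, the Orlicz norm $\|X\|:=\sup\{\mathbb E[|X|W]:W\ge0,\ \mathbb E\Phi(W)\le1\}$ has fundamental function $\phi$, and*
$$\tfrac12\|X\|\le R_{f_\phi}(X)\le2\|X\|\qquad\text{for all }X\ge0.$$

*Proof.* See Appendix A.1.1. ∎

From this $\Phi$, Fröhlich and Williamson form the divergence function $(\Phi-1)\chi_{[1,\infty)}$. That is the right half of $f_\phi$. Exactness comes from adding the correct penalty for lowering the weight of an outcome.

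We now state the result for reference distributions. The normalization $E(1)=1$ below corresponds to $R(1)=1$.

**Corollary 3.4.** *Let $E:(0,1]\to[1,\infty)$ satisfy $E(1)=1$, and suppose that $\phi(t):=tE(t)$ is increasing and concave. Put $\phi(0):=0$. Then $R_{f_\phi}$ has fundamental function $\phi$, and*
$$\sup\{Z^*(t):Z\in\mathcal B_{f_\phi}\}=E(t)\qquad\text{for }0<t<1.$$

*Proof.* The first claim is Theorem 3.2. If $Z$ is in the ball, so is $Z^*$, and $tZ^*(t)\le\int_0^tZ^*\le\phi(t)$. For $s\in(t,1)$, the two-step density with mass $\phi(s)$ on $(0,s)$ is in the ball and has $Z^*(t)=E(s)$. Let $s\downarrow t$. ∎

**Corollary 3.5.** *The fundamental functions of supercoercive divergence functions with $f(0)<\infty$ are exactly the identity and the continuous concave distortions that reach $1$ at some $t_0<1$.*

*Proof.* Combine Proposition 2.3, Theorem 3.2 and P2. For the identity, take $f=0$ on $[0,1]$ and $f=\infty$ elsewhere. ∎

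**Example 3.6.** The Pareto reference $E(t)=t^{-1/2}$ gives $\phi(t)=\sqrt t$. By P1,
$$f_\phi(x)=\begin{cases}\infty,&x\le1/2,\\ (1-x)^2/(2x-1),&1/2<x\le1,\\ x^2-1,&x\ge1.\end{cases}$$
The right half alone has fundamental function $\min(1,\sqrt{t+t^2})$. At $t=0.64$ it gives upper probability $1$, whereas the target is $0.8$.

**Example 3.7.** Let $X$ be standard normal with distribution function $F$, and let $m>0$. The distortion $\phi(t)=F(F^{-1}(t)+m)$ is concave. For every $x$, the worst-case probability of $\{X>x\}$ over $\mathcal B_{f_\phi}$ is $F(m-x)$. One divergence ball thus reproduces the entire tail of a Gaussian shifted by $m$.

### 3.2 Uniqueness up to a Factor of Two

Two risk measures with the same fundamental function need not even be finite on the same space. Divergence risk measures are much more rigid, also after subtracting the mean.

**Theorem 3.8.** *Let $f_1,f_2$ be divergence functions with $\phi_{f_1}\le\phi_{f_2}$. Then*
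$$R_{f_1}(X)-\mathbb EX\le2\big(R_{f_2}(X)-\mathbb EX\big)\qquad\text{for all }X\in\mathcal L^\infty.$$
*The constant $2$ cannot be lowered, even when $\phi_{f_1}=\phi_{f_2}$.*

*Proof.* See Appendix A.1.2. ∎

Every divergence risk measure therefore has a risk premium within a factor of two of one from Definition 3.1.

### 3.3 Beyond Events

By Theorem 3.2, each spectral risk measure agrees with some divergence risk measure on all losses with two values. In general, two cannot be replaced by three.

**Proposition 3.9.** *For a continuous concave distortion $\phi$, the following are equivalent.*

**S1.** *Some $R_f$ agrees with $\Lambda_\phi$ on all $X\ge0$ with at most three values.*

**S2.** *Some $R_f$ agrees with $\Lambda_\phi$ on all $X\ge0$.*

**S3.** *The function $\phi$ is piecewise affine with at most three pieces.*

*Proof.* See Appendix A.1.3. ∎

## 4 Tail Sensitivity and Estimation

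In this section $R$ is any risk measure, and its fundamental function $\phi$ need not be concave. We observe independent copies $X_1,\dots,X_n$ of a loss $X\ge0$. For an integer $1\le k\le n$, put
$$u:=\frac kn,\qquad \phi_u(t):=\phi(t)\min\Big(1,\sqrt{\frac ut}\Big),\qquad\phi_u(0):=0.$$

**Definition 4.1.** For a class $\mathcal C$ of losses, the *minimax error* $\mathfrak M_{n,k}(R,\mathcal C)$ is the infimum of all $r\ge0$ for which some estimator $T=T(X_1,\dots,X_n)$ satisfies
$$\Pr\big(|T-R(X)|>r\big)\le e^{-k}\qquad\text{for all }X\in\mathcal C.$$
The *capped estimator* $\hat R_k$ lowers every observation above the $k$-th largest to that value, and then applies $R$ to the empirical distribution.

Thus $\hat R_1$ is the plug-in estimator. Capping at an order statistic is familiar from mean estimation (Lugosi & Mendelson, 2021).

### 4.1 Deviation Inequalities

The upper bounds rest on measuring errors in tail probabilities on a relative scale.

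**Lemma 4.2.** *Let $\psi\le\phi$ be a concave distortion. For $s\in(0,1]$ and $t\in[0,1]$,*
$$|\psi(t)-\psi(s)|\le\phi(s)\frac{|t-s|}s.$$

*Proof.* If $t\ge s$, then $\psi(s)\le\psi(t)\le\psi(s)t/s$. If $t\le s$, both inequalities are reversed. ∎

**Proposition 4.3.** *If $I:=\int_0^\infty\phi_u(S_X(x))\,dx$ is finite, then so is $R(X)$, and*
$$\big(\mathbb E|\hat R_k-R(X)|^k\big)^{1/k}\le4I.$$

*Proof.* See Appendix A.2.1. ∎

For $R=\mathbb E$ and $k=1$, this is the kind of integrated binomial bound used by Bobkov & Ledoux (2019) for the Wasserstein distance. The same function $\phi_u$ governs the lower bound.

**Proposition 4.4.** *Let $k\ge2$, $x\ge0$ and $t\in(0,1]$. If $\mathcal C$ contains $x\chi_{(0,s)}$ for all $0\le s\le t$, then $\mathfrak M_{n,k}(R,\mathcal C)\ge x\phi_u(t)/20$.*

*Proof.* See Appendix A.2.2. ∎

### 4.2 Bounded Losses and Lorentz Balls

For a concave distortion $\eta$, let $\mathcal C_\eta:=\{X\ge0:\Lambda_\eta(X)\le1\}$. The choice $\eta=\chi_{(0,1]}$ gives the losses with values in $[0,1]$. The choice $\eta(t)=t^{1/p}$ gives the nonnegative part of the unit ball of the Lorentz space $\mathcal L^{p,1}$, which contains heavy-tailed losses.

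**Theorem 4.5.** *Let $R$ be a risk measure with fundamental function $\phi$, let $\eta$ be a concave distortion, and put*
$$\rho(u):=\sup_{0<t\le1}\frac{\phi(t)}{\eta(t)}\min\Big(1,\sqrt{\frac ut}\Big).$$
*For all $2\le k\le n$,*
$$\frac1{20}\,\rho(k/n)\le\mathfrak M_{n,k}(R,\mathcal C_\eta)\le11\,\rho(k/n).$$
*The upper bound is achieved by $\hat R_k$, which does not depend on $\eta$.*

*Proof.* For the upper bound we may assume $\rho(u)<\infty$. Then $\phi_u\le\rho(u)\eta$, so $I\le\rho(u)$ for every $X\in\mathcal C_\eta$. By Proposition 4.3 and Markov's inequality, the error exceeds $4e\rho(u)\le11\rho(u)$ with probability at most $e^{-k}$. For the lower bound, apply Proposition 4.4 with $x=1/\eta(t)$ and take the supremum over $t$. ∎

The first part of the next corollary is a precise form of the conjecture of Fröhlich and Williamson.

**Corollary 4.6.** *Let $2\le k\le n$.*

1. *If $R_1,R_2$ have fundamental functions $\phi_1\le\phi_2$, then $\mathfrak M_{n,k}(R_1,\mathcal C_\eta)\le220\,\mathfrak M_{n,k}(R_2,\mathcal C_\eta)$.*
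2. *The worst-case mean absolute error over $\mathcal C_\eta$ is at most $4\rho(1/n)$ for the plug-in estimator, and at least $\rho(1/n)/150$ for every estimator.*

*Proof.* Part 1 holds because $\rho$ is monotone in $\phi$. The upper bound in part 2 is Proposition 4.3 with $k=1$. If an estimator has worst-case mean error $m$, Markov's inequality gives $e^2m\ge\mathfrak M_{n,2}\ge\rho(1/n)/20$. ∎

For losses in $[0,1]$, the rate $\rho(u)$ becomes

$$\omega_\phi(u):=\sup_{0<t\le1}\phi(t)\min\big(1,\sqrt{u/t}\big).\tag{3}$$

In other words, the squared minimax error is, up to absolute constants, the least quasiconcave majorant of $\phi^2$ evaluated at $k/n$.

**Example 4.7.** For $\phi(t)=t^{1/q}$ with $q\ge1$, we get $\omega_\phi(u)=u^{1/\max(q,2)}$. When $1<q<2$, neither $\phi(1/n)$ nor $\phi(n^{-1/2})$ has the correct order. For the conditional value at risk, $\phi(t)=\min(1,t/(1-\alpha))$, and we recover the known rate $\min(1,\sqrt{u/(1-\alpha)})$.

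### 4.3 General Tail Classes

Call a nonempty class $\mathcal C$ of nonnegative losses *solid* if $X\in\mathcal C$, $Y\ge0$ and $S_Y\le S_X$ imply $Y\in\mathcal C$. Moment bounds, Orlicz balls and domination by a reference distribution all define solid classes. Let $E(t):=\sup_{X\in\mathcal C}X^*(t)$ be the envelope of the class. Put $t_j:=2^ju/16$ for those integers $j\ge0$ with $t_j<1$, and define
$$a_j:=2^{-j/2}E(t_j)\phi(t_j),\qquad\tau:=\sup_{X\in\mathcal C}R\big(X^*\chi_{(0,t_0)}\big).$$
The term $a_j$ measures sampling noise at probability level $t_j$. The term $\tau$ is the risk in the part of the tail that the sample may miss.

**Theorem 4.8.** *For every risk measure $R$, every solid class $\mathcal C$ and all $2\le k\le n$,*
$$\max\Big(\frac\tau2,\ \frac1{20}\max_ja_j\Big)\le\mathfrak M_{n,k}(R,\mathcal C)\le\tau+87\sum_ja_j.$$
*The upper bound is achieved by $\hat R_k$.*

*Proof.* See Appendix A.2.3. ∎

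The sum has at most $5+\log_2(n/k)$ terms, so the bounds differ by at most a logarithmic factor. Suppose that $E\phi$ is regularly varying at $0$ with index $\kappa\ne1/2$. Then $a_{j+1}/a_j\to2^{\kappa-1/2}\ne1$ as $t_j\to0$. The sum is then comparable to its largest term, and the bounds match up to a factor independent of $n$ and $k$.

The term $\tau$ depends on more than $\phi$, and so can the minimax error.

**Example 4.9.** Let $\phi(t)=\sqrt t$ and $\ell(t):=4+\log(1/t)$. Let $\mathcal C$ consist of all $X\ge0$ with $X^*\le E$, where $E(t):=t^{-1/2}\ell(t)^{-2}$ is decreasing. Write $L:=\ell(t_0)\asymp\log(en/k)$. Since $L\le(1+j)\ell(t_j)$, we have $\sum_ja_j\asymp L^{-2}$.

Consider three risk measures with fundamental function $\phi$. The first is $TM_\phi$ of Fröhlich & Williamson (2022, Proposition 8.1), which is equivalent to the Marcinkiewicz norm $\sup_tt^{-1/2}\int_0^tX^*$. The second is $R_{f_\phi}$, which is equivalent to the $\mathcal L^2$ norm by P3, since $\Phi(x)=\max(x,x^2)$. The third is $\Lambda_\phi$. Theorem 4.8 gives:

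| Risk measure | $\tau$, up to constants | Order of $\mathfrak M_{n,k}$ |
|---|---|---|
| $TM_\phi$ | $\sup_{t\le t_0}t^{-1/2}\int_0^tE$ | $L^{-2}$ |
| $R_{f_\phi}$ | $\big(\int_0^{t_0}t^{-1}\ell(t)^{-4}dt\big)^{1/2}$ | $L^{-3/2}$ |
| $\Lambda_\phi$ | $\int_0^{t_0}t^{-1}\ell(t)^{-2}dt$ | $L^{-1}$ |

Hence no formula in terms of $\phi$ and $\mathcal C$ alone can cover all solid classes.

## 5 Application

Learning requires bounds that hold uniformly over predictors. Let $\xi_1,\dots,\xi_n$ be independent copies of a data point $\xi$. Let $\mathcal H$ be a countable class of measurable loss functions with values in $[0,1]$. Write $\hat R(h)$ for the plug-in estimate of $R(h(\xi))$.

**Proposition 5.1.** *Suppose that the sets $\{h>x\}$, for $h\in\mathcal H$ and $x\in\mathbb R$, form a class of VC dimension $d$. For $\delta\in(0,1)$, put $w:=4(d\log(2n+1)+\log(8/\delta))/n$. With probability at least $1-\delta$, simultaneously for all risk measures $R$,*
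$$\sup_{h\in\mathcal H}|\hat R(h)-R(h(\xi))|\le\omega_\phi(w).$$

*Proof.* We use the relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) together with Sauer's lemma. They state that, with probability at least $1-\delta$, the true and empirical probabilities $s,\hat s$ of every set in the class satisfy $|\hat s-s|\le\sqrt{wm}$, where $m:=\max(s,\hat s)$. Trivially $|\hat s-s|\le m$ as well. For $\psi\in\mathcal D$ and $m>0$, Lemma 4.2 gives
$$|\psi(\hat s)-\psi(s)|\le\phi(m)\min(1,\sqrt{w/m})\le\omega_\phi(w).$$
For $m=0$ the left side vanishes. Integrate over $x\in[0,1]$ and use (2). ∎

A minimizer of $\hat R$ therefore has excess risk at most $2\omega_\phi(w)$ on this event.

The upper bounds do not need positive homogeneity. Let $\varrho:\mathcal L^\infty\to\mathbb R$ be convex, monotone, translation equivariant and law invariant, with $\varrho(0)=0$.

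**Corollary 5.2.** *Let $q>1$ and $Y(t):=t^{-1/q}$, and suppose that $M:=\sup_m\varrho(\min(Y,m))<\infty$. For losses in $[0,1]$, the plug-in estimator $\hat\varrho$ satisfies*
$$\mathbb E|\hat\varrho-\varrho(X)|\le4(M+1)\,n^{-1/\max(q,2)}.$$
*Under these assumptions the exponent is optimal. In the setting of Proposition 5.1, the uniform error is at most $(M+1)w^{1/\max(q,2)}$ with probability at least $1-\delta$.*

*Proof.* For bounded $X\ge0$ we have $\varrho(X)=\sup_\psi(\Lambda_\psi(X)-\alpha(\psi))$, where $\psi$ ranges over concave distortions and $\alpha$ is a penalty with infimum $0$ (Föllmer & Schied, 2016, Chapter 4; Jouini et al., 2006). For $0\le X\le1$, terms with $\alpha(\psi)>1$ are negative, while the supremum of the others is nonnegative. We may therefore discard them.

Each remaining $\psi$ satisfies $t^{-1/q}\psi(t)-1\le\varrho(t^{-1/q}\chi_{(0,t)})\le M$, so $\psi(t)\le(M+1)t^{1/q}$. The proofs of Propositions 4.3 and 5.1 use $\phi$ only as a majorant of the distortions, and penalties cancel in differences. Both upper bounds follow.

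For optimality, take $\varrho=TM_\phi$ with $\phi(t)=t^{1/q}$. It has $M<\infty$, because the Marcinkiewicz norm of $Y$ is $q/(q-1)$. Now apply Corollary 4.6. ∎

This improves the rate $n^{-1/(2q)}$ of Bartl & Tangpi (2020, Theorem 1.7) for every $q>1$. Their theorem also allows hedging with finitely many instruments. The hedged losses lie in a finite-dimensional vector space, so the uniform bound covers them at the price of a logarithm.

## 6 Conclusion

Concave upper probabilities are exactly those that come from divergence balls. Each one determines the risk premium of the corresponding divergence risk measures up to a factor of two. On Lorentz balls, the upper probability also determines how hard any compatible risk measure is to estimate.

Two gaps remain. The bounds of Theorem 4.8 can differ by a logarithm when many $a_j$ are comparable, as may happen at the index $\kappa=1/2$. We also have not determined when the logarithm in Proposition 5.1 is needed.

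### Broader Impact Statement

Tail-sensitive objectives are often proposed to protect small groups. Our lower bounds limit what any procedure can certify about that protection from a given sample. A reported value of such an objective should be accompanied by its estimation error.

## A Appendix

### A.1 Exact Tail-Specific Divergence Risk Measures

#### A.1.1 Proof of Proposition 3.3

Write $f=f_\phi$.

**P1.** The set $\{t>0:(t,tx)\in K\}$ is either empty or a subinterval of $(0,1]$ with left endpoint $0$. Its supremum is $1/\gamma(1,x)$ and does not change if we restrict to $t<1$. For $x\ge1$ the lower constraint in Definition 3.1 holds automatically. For $x\le1$ the upper one does.

**P2.** The two finiteness claims follow from P1. If $\theta(x)=0$ for some $x>1$, then $\phi(t)<xt$ on $(0,1)$. In this case $\phi(0+)=0$ and $f=\infty$ on $[x,\infty)$. Otherwise, every $x>1$ has $0<\theta(x)\le1/x$, and $\phi(\theta(x))=x\theta(x)$ by continuity. Hence
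$$\frac{1+f(x)}x=\frac1{\phi(\theta(x))}\longrightarrow\frac1{\phi(0+)}\qquad(x\to\infty).$$

**P3.** The function $\Phi$ is convex on each side of $1$, with $\Phi(1)=1$ and $\Phi(x)=\gamma(1,x)\ge x$ for $x\ge1$. It is therefore convex and increasing. It is left-continuous because $\gamma$ is lower semicontinuous. By Jensen's inequality, $\|\chi_{(0,t)}\|=\sup\{q:t\Phi(q/t)\le1\}$. This equals $\phi(t)$, since $t\Phi(q/t)=\gamma(t,q)$ for $q\ge t$.

Let $Z\in\mathcal B_f$. Since $\Phi\le1+f$, we have $\mathbb E\Phi(Z/2)\le\frac12\mathbb E\Phi(Z)\le1$. Thus $R_f(X)\le2\|X\|$.

Conversely, let $W\ge0$ with $\mathbb E\Phi(W)\le1$. It suffices to find $Z\in\mathcal B_f$ with $Z\ge W/2$. Put $A:=\{W>1\}$, $t:=P(A)$ and $q:=\mathbb E[W\chi_A]$. If $t=0$, take $Z=1$. Otherwise Jensen's inequality gives $\gamma(t,q)=t\Phi(q/t)\le1$. So $(t,q)$ and $(1-t,1-q)$ lie in $K$, and $m:=q-t\in[0,1]$. Then
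$$f(1-m)\le\gamma(1-t,1-q)+\gamma(t,t)-1\le t,$$
$$\mathbb Ef(\max(W,1))=\mathbb E[(\Phi(W)-1)\chi_A]\le1-t.$$
The variable $Z:=\frac12(\max(W,1)+1-m)$ has mean $1$ and dominates $W/2$. By convexity $\mathbb Ef(Z)\le\frac12$. ∎

#### A.1.2 Proof of Theorem 3.8

We claim that $(1+Z)/2\in\mathcal B_{f_2}$ whenever $Z\in\mathcal B_{f_1}$ takes finitely many values. We reduce to few atoms, in the spirit of Harremoës & Vajda (2011).

*At most three values.* Membership in a ball depends only on the law. We may thus take $Z$ decreasing and constant on $(0,s)$, $(s,t)$ and $(t,1)$, with $0<s<t<1$. The function $H(r):=\int_0^r(Z-1)$ is concave and piecewise affine, and it vanishes at $0$ and $1$.

Let $T_r$ be the tent function that vanishes at $0$ and $1$ and has height $1$ at $r$. Then $H=\alpha T_s+\beta T_t$, and concavity at $s$ and $t$ gives $\alpha,\beta\ge0$. Hence
$$\alpha\le H(s)\le\phi_{f_1}(s)-s\le\phi_{f_2}(s)-s.$$
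The two-step density $Z_1:=1+\alpha T_s'$ has mass $s+\alpha\in[s,\phi_{f_2}(s)]$ on $(0,s)$. By Proposition 2.2 it lies in $\mathcal B_{f_2}$. The same holds for $Z_2:=1+\beta T_t'$. Since the ball is convex, it contains $(Z_1+Z_2)/2=(1+Z)/2$.

*Finitely many values.* Let $Z$ take the values $z_1,\dots,z_m$ with positive probabilities, so that each $f_1(z_i)$ is finite. Its probability vector lies in the polytope
$$\Big\{p\in[0,\infty)^m:\ \sum_ip_i=1,\ \sum_ip_iz_i=1,\ \sum_ip_if_1(z_i)\le1\Big\}.$$
A vertex has at most three nonzero coordinates. By the first step, each vertex satisfies $\sum_ip_if_2((1+z_i)/2)\le1$, where $0\cdot\infty=0$. This inequality passes to convex combinations, which proves the claim.

*The inequality.* If $X$ is simple, conditioning on $X$ and applying Jensen's inequality shows that simple $Z$ suffice in (1). For such $Z\in\mathcal B_{f_1}$, the claim gives $\mathbb E[XZ]+\mathbb EX\le2R_{f_2}(X)$. Take the supremum over $Z$. General bounded $X$ follow by uniform approximation.

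*Sharpness.* Let $0<\varepsilon<1/2$. Put $f_1(x):=(x-1)^+/\varepsilon$ on $[0,2]$ and $f_1:=\infty$ elsewhere. Its fundamental function is $\phi(t)=\min(2t,t+\varepsilon,1)$. Let $f_2:=f_\phi$. Since $K\subseteq\{(t,q):|q-t|\le\varepsilon\}$, we have $|x-1|\le\varepsilon(1+f_2(x))$.

Take $X:=\chi_{(0,\varepsilon)}-\chi_{(1-\varepsilon,1)}$, which has mean zero. The density $1+X$ lies in $\mathcal B_{f_1}$, so $R_{f_1}(X)\ge2\varepsilon$. For $Z\in\mathcal B_{f_2}$,
$$\mathbb E[XZ]=\mathbb E[X(Z-1)]\le\varepsilon\,\mathbb E\big[|X|(1+f_2(Z))\big]\le\varepsilon(2\varepsilon+1).$$
Any valid constant is therefore at least $2/(1+2\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

#### A.1.3 Proof of Proposition 3.9

That S2 implies S1 is immediate.

*S3 implies S2.* Let $\mathcal Z$ be the set of densities with $\mathbb E[Z\chi_A]\le\phi(P(A))$ for all $A$. The layer cake formula gives $\mathbb E[XZ]\le\Lambda_\phi(X)$ on $\mathcal Z$, with equality at $Z=\phi'$ when $X$ is decreasing. By law invariance it suffices to write $\mathcal Z$ as a divergence ball.

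Suppose that $\phi$ has three pieces, with slopes $y_1>y_2>y_3\ge0$. Then
$$\phi(t)=\min\big(y_1t,\ c+y_2t,\ 1-y_3(1-t)\big),$$
where $c>0$ and $c':=c+y_2-1>0$. So $\mathcal Z$ consists of the densities with $y_3\le Z\le y_1$ and $\mathbb E(Z-y_2)^+\le c$. For a density, the last condition is equivalent to $\mathbb E(y_2-Z)^+\le c'$.

Set $f:=\infty$ outside $[y_3,y_1]$. Inside, take $f(x):=(x-y_2)^+/c$ if $y_2\ge1$, and $f(x):=(y_2-x)^+/c'$ otherwise. With fewer pieces the middle constraint is absent, and we take $f:=0$ between the smallest and largest slopes.

*S1 implies S3.* By S1, $\phi_f=\phi$. Write $\sigma(s,t):=(\phi(t)-\phi(s))/(t-s)$. For $0<s<t<1$, consider $X=\chi_{(0,s)}+\chi_{(0,t)}$, for which $R_f(X)=\phi(s)+\phi(t)$. By Jensen's inequality and compactness, this value is attained by a density that is constant on the three intervals. That density must have mass $\phi(s)$ on $(0,s)$ and $\phi(t)$ on $(0,t)$. Therefore

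$$sf(\sigma(0,s))+(t-s)f(\sigma(s,t))+(1-t)f(\sigma(t,1))\le1.\tag{4}$$

Suppose that S3 fails. Then there are points $r_1<r_2<r_3$ in $(0,1)$, none of which has a neighbourhood on which $\phi$ is affine. Fix $t\in(r_1,r_3)$ and $0<s<t<r<1$. Since $\phi$ is affine on neither $[0,t]$ nor $[t,1]$,
$$0\le\sigma(r,1)<\sigma(t,1)\le\sigma(0,t)<\sigma(0,s).$$
In particular $\phi(t)<1$. By (4), $f$ is finite at $\sigma(r,1)$ and $\sigma(0,s)$, so it is continuous strictly between them. Thus $d_f(\cdot,t)$ is continuous at $\phi(t)$. The maximality of $\phi(t)$ in Proposition 2.2 now forces

$$tf(\sigma(0,t))+(1-t)f(\sigma(t,1))=1\qquad\text{for all }t\in(r_1,r_3).\tag{5}$$

Choose $t_1\in(r_1,r_2)$ and $t_2\in(r_2,r_3)$. Comparing (4) at $(r_2,t_2)$ with (5) at $t_2$ gives equality in Jensen's inequality. Hence $f$ is affine on $[\sigma(r_2,t_2),\sigma(0,r_2)]$. Comparing (4) at $(t_1,r_2)$ with (5) at $t_1$ shows likewise that $f$ is affine on $[\sigma(r_2,1),\sigma(t_1,r_2)]$.

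These intervals overlap in more than a point, because $\sigma(r_2,t_2)<\sigma(t_1,r_2)$. So $f$ is affine on $[\sigma(r_2,1),\sigma(0,r_2)]$. The left side of (5) at $t=r_2$ then equals $f(1)=0$, a contradiction. ∎

### A.2 Tail Sensitivity and Estimation

#### A.2.1 Proof of Proposition 4.3

Let $B$ be binomial with parameters $n$ and $s\in(0,1]$, and put $\hat s:=(B/n)\chi_{\{B\ge k\}}$. Writing $\|\cdot\|_k$ for the $\mathcal L^k$ norm, we first show that

$$\|\hat s-s\|_k\le4\min(s,\sqrt{us}).\tag{6}$$

On $\{B\ge k\}$ we have $(B/k)^k\le\binom Bk$. Therefore
$$\mathbb E\big[B^k\chi_{\{B\ge k\}}\big]\le k^k\,\mathbb E\binom Bk=k^k\binom nks^k\le(ens)^k.$$
So $\|\hat s-s\|_k\le(e+1)s$, which proves (6) for $s\le u$.

For $s>u$, put $\mu:=ns$ and $\lambda:=\sqrt{k/\mu}\le1$. Then
$$\mathbb Ee^{\pm\lambda(B-\mu)}\le\exp\big(\mu(e^{\pm\lambda}-1\mp\lambda)\big)\le e^{\mu\lambda^2}=e^k.$$
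Using $|y|^k\le(k/(e\lambda))^ke^{\lambda|y|}$, we obtain $\mathbb E|B-\mu|^k\le2(k\mu)^{k/2}$. Thus $\|B/n-s\|_k\le2\sqrt{us}$. Since also $|\hat s-B/n|\le u\le\sqrt{us}$, (6) follows.

Now write $S=S_X$. Since $\phi\le\phi_u/\sqrt u$, (2) gives $R(X)\le I/\sqrt u<\infty$. Let $B(x)$ count the observations above $x$. The capped sample has survival function $\hat S(x)=(B(x)/n)\chi_{\{B(x)\ge k\}}$, which almost surely vanishes wherever $S$ does. By (2) and Lemma 4.2,
$$|\hat R_k-R(X)|\le\sup_{\psi\in\mathcal D}\int_0^\infty|\psi(\hat S)-\psi(S)|\,dx\le\int_{\{S>0\}}\frac{\phi(S)}S\,|\hat S-S|\,dx.$$
Minkowski's integral inequality and (6) bound the $\mathcal L^k$ norm of the right side by $4I$. ∎

#### A.2.2 Proof of Proposition 4.4

We use Le Cam's two-point method. By the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2), the two error probabilities of any test between $P_0^{\otimes n}$ and $P_1^{\otimes n}$ sum to at least $\frac12\exp(-n\,\mathrm{KL}(P_0\|P_1))$. For $k\ge2$ we have $\frac12e^{-k/4}>2e^{-k}$. Hence, for bounded $Y_0,Y_1\in\mathcal C$ with laws $P_0,P_1$,

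$$\mathrm{KL}(P_0\|P_1)\le u/4\quad\Longrightarrow\quad\mathfrak M_{n,k}(R,\mathcal C)\ge\tfrac12|R(Y_1)-R(Y_0)|.\tag{7}$$

Indeed, given a more accurate estimator, choosing the closer of the two risk values would be a test with both error probabilities at most $e^{-k}$.

The function $\phi$ may be flat near $t$, so we find a suitable pair along a chain. Put
$$N:=\big\lceil4\sqrt{t/u}\,\big\rceil\le5\max\big(1,\sqrt{t/u}\big),\qquad s_i:=\frac{i^2t}{2N^2}\le\frac12\quad(0\le i\le N).$$
The KL divergence is at most the $\chi^2$ divergence, so
$$\mathrm{KL}\big(\mathrm{Ber}(s_i)\,\|\,\mathrm{Ber}(s_{i+1})\big)\le\frac{(s_{i+1}-s_i)^2}{s_{i+1}(1-s_{i+1})}\le\frac{(2i+1)^2}{(i+1)^2}\cdot\frac t{N^2}\le\frac{4t}{N^2}\le\frac u4.$$
The $N$ increments $\phi(s_{i+1})-\phi(s_i)$ sum to $\phi(t/2)\ge\phi(t)/2$. One of them is therefore at least $\phi(t)/(2N)\ge\phi_u(t)/10$. For that $i$, apply (7) to $x\chi_{(0,s_i)}$ and $x\chi_{(0,s_{i+1})}$. ∎

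#### A.2.3 Proof of Theorem 4.8

*Lower bound.* If $0\le x<E(t_j)$, solidity gives $x\chi_{(0,s)}\in\mathcal C$ for all $s\le t_j$. Also $\phi_u(t_j)\ge2^{-j/2}\phi(t_j)$. Proposition 4.4 with $x\uparrow E(t_j)$ yields the bound $a_j/20$.

Next, for $X\in\mathcal C$ and $m>0$, take $Y_0:=0$ and $Y_1:=\min(X^*,m)\chi_{(0,t_0)}$. Both lie in $\mathcal C$, and $\mathrm{KL}(P_0\|P_1)\le-\log(1-t_0)\le2t_0\le u/4$. Apply (7) and take suprema over $m$ and $X$ to obtain the bound $\tau/2$.

*Upper bound.* We may assume that $\tau$ and all $a_j$ are finite. Fix $X\in\mathcal C$, and put $b:=X^*(t_0)$ and $Y:=\min(X,b)$. By monotonicity and subadditivity,
$$0\le R(X)-R(Y)\le R((X-b)^+)\le\tau.$$

Since $S_X(b)\le t_0$, the probability that at least $k$ observations exceed $b$ is at most
$$\binom nkt_0^k\le(e/16)^k\le\tfrac12e^{-k}.$$
Outside this event, the samples $(X_i)$ and $(\min(X_i,b))$ have the same capped version.

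For $x\ge b$ we have $S_Y(x)=0$. For $0\le x<b$, the value $s:=S_Y(x)=S_X(x)$ lies in $(t_j,2t_j]$ for some $j$. In that case $x<X^*(t_j)\le E(t_j)$. Because $\phi(t)/t$ is decreasing,
$$\phi_u(s)\le\frac{\phi(s)}s\sqrt{us}\le\phi(t_j)\sqrt{\frac{2u}{t_j}}=\sqrt{32}\;2^{-j/2}\phi(t_j).$$
Hence $\int_0^\infty\phi_u(S_Y)\,dx\le\sqrt{32}\sum_ja_j$.

Apply Proposition 4.3 to $Y$, followed by Markov's inequality. The capped estimator of $R(Y)$ errs by more than $32e\sum_ja_j$ with probability at most $(\sqrt2e)^{-k}\le\frac12e^{-k}$. Since $32e<87$, a union bound completes the proof. ∎

### A.3 Plain Language Summary

A prediction system may meet rare situations more often in use than it did in training. An engineer can describe this concern with a curve that says how common each rare situation might become. Earlier work turned such a curve into a standard robust training objective, but the objective followed the curve only approximately. We show which curves can be followed exactly and give a formula that does so. Any two objectives of this kind that follow the same curve add safety margins within a factor of two of each other. When prediction errors are bounded, the curve also tells us how much data is needed to measure the objective reliably.
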